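# A REAL CHOLESKY TYPE PRECONDITIONER WITH SPECTRUM-INDEPENDENT CONVERGENCE FOR COMPLEX SYMMETRIC INDEFINITE LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study sparse complex symmetric systems with positive definite imaginary part and arbitrary real part. We show that the sum of the real and imaginary parts of a normalized block Cholesky factor defines a real positive definite preconditioner with the storage of one real Cholesky factor. The preconditioned condition number is at most $3+3\sqrt2\,h$, where $h$ is the number of levels of the supernodal elimination tree, whatever the entries of the matrix are. In the worst case, linear growth in $h$ is unavoidable for real positive definite preconditioners with this sparsity. We then consider nested dissection of large regular two- and three-dimensional meshes, with an elementwise semi-definite imaginary part. For any fixed $\eta>0$, a randomized algorithm computes a preconditioner of the same kind, with condition number $O_\eta(\log n)$, in $1+\eta$ times the operations of one real Cholesky factorization. All results assume exact arithmetic.

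*Keywords:* complex symmetric matrices; real-valued iterative methods; preconditioning; nested dissection

*MSC 2010:* 65F08, 65F10, 65F50

## 1. Introduction

This paper is concerned with the sparse linear systems

$$A(X+\mathrm iY)=B_{\mathrm R}+\mathrm iB_{\mathrm I},\qquad A=A_{\mathrm R}+\mathrm iA_{\mathrm I},\tag{1.1}$$

where $A_{\mathrm R},A_{\mathrm I}\in\mathbb R^{n\times n}$ are symmetric and $A_{\mathrm I}$ is positive definite. Nothing else is required of $A_{\mathrm R}$. The main example is $A=zM-K$ with real symmetric $K$, positive definite $M$ and $\operatorname{Im}z>0$. It occurs in contour integral eigensolvers, Green's function calculations and damped Helmholtz problems.

A complex factorization of $A$ takes twice the storage and, in conventional arithmetic, four times the operations of a real factorization with the same pattern. Real-valued methods try to avoid this expense. Many of them work with a real form such as

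$$\begin{pmatrix}A_{\mathrm R}&A_{\mathrm I}\\A_{\mathrm I}&-A_{\mathrm R}\end{pmatrix}\begin{pmatrix}X\\-Y\end{pmatrix}=\begin{pmatrix}B_{\mathrm R}\\B_{\mathrm I}\end{pmatrix}.\tag{1.2}$$

When $A_{\mathrm R}$ is positive semi-definite, this aim has been reached. Axelsson and Kucherov [1] showed that one real factorization of $A_{\mathrm R}+A_{\mathrm I}$ leads to a condition number of at most 2. Related methods are studied in [2], [3], [4].

Futamura, Yano, Imakura and Sakurai [9] took up the indefinite case. They factorize $A_{\mathrm R}+\gamma A_{\mathrm I}$ and apply the block CG method in the $A_{\mathrm I}$-inner product. They note that the bounds of [1] are lost, and that a good positive definite preconditioner, which MINRES [16] requires, is hard to find. Their convergence bound depends on the spectrum of the pencil $(A_{\mathrm R},A_{\mathrm I})$, as do the bounds obtained from the newer block CG theory of [5]. Splitting preconditioners for the indefinite case are reviewed in [15]. Positive definite preconditioners for real indefinite matrices have been based on absolute values of the pivots [11] or of the whole matrix [17]. We know of no real preconditioner for (1.1) that has the size of one Cholesky factor and a condition number bound independent of the entries.

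We show that such a preconditioner exists. Instead of adding the real and imaginary parts of the *matrix*, as in [1], we add those of its *factor*:

$$A=LL^{\mathrm T},\qquad R=\operatorname{Re}L+\operatorname{Im}L,\qquad P=RR^{\mathrm T}.$$

Our results are the following.

1. If the supernodal elimination tree has $h$ levels and $L$ is normalized as in Section 2, then $R^{-1}AR^{-\mathrm T}$ has condition number at most $3+3\sqrt2\,h$ (Theorem 4.1). For balanced nested dissection, MINRES therefore needs $O(\log n\,\log(1/\varepsilon))$ iterations. The bound does not depend on the inertia of $A_{\mathrm R}$, the frequency, the damping or the coefficients.
2. For large nested dissection problems that satisfy Assumption 5.1, most of the complex factorization can be avoided. Given $\eta,\delta>0$, we obtain with probability $1-\delta$ a real factor with the same pattern and condition number $O_{\eta,\delta}(\log n)$. The cost is $1+\eta$ times that of a real Cholesky factorization (Theorem 5.1). On regular three-dimensional meshes, the logarithm disappears if a fraction $\eta$ of extra storage is used for imaginary parts.
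3. For every $h\geqslant2$ there is a matrix for which every real positive definite preconditioner with the Cholesky pattern has condition number at least $(h-1)/9$ (Theorem 6.1).

The proof of the first result adapts an argument of Davies and Simon [8] on resolvents of triangular contractions. A related accumulation over $O(\log n)$ stages of elimination occurs in the work of Cohen et al. [6] on directed Laplacians. The second result uses Gaussian sketching [13] and averaging over a random shift, an idea familiar from Wegner's estimate [18].

Section 2 introduces the real formulation and the normalized factorization. The preconditioner is defined in Section 3 and analyzed in Section 4. Section 5 reduces its cost, Section 6 gives the lower bound, and Section 7 concludes.

## 2. Real-valued formulation

Norms are spectral norms, $^*$ denotes the conjugate transpose, and $\preceq$ is the Loewner order. For nonsingular $R$ we put

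$$\widehat A=R^{-1}AR^{-\mathrm T},\qquad\kappa(A,R)=\|\widehat A\|\,\|\widehat A^{-1}\|.$$

If $R$ is real, then $\kappa(A,R)$ depends only on $P=RR^{\mathrm T}$. In that case, MINRES for the real form of $\widehat A$ is MINRES for (1.2) with the preconditioner $\operatorname{diag}(P,P)$.

**Proposition 2.1.** *MINRES for the real form of $\widehat A$ reduces the residual of each right-hand side by a factor $\varepsilon\in(0,1)$ within $\kappa(A,R)\log(2/\varepsilon)+2$ iterations.*

P r o o f. The real form is symmetric and has the same singular values as $\widehat A$, each taken twice. With $\kappa=\kappa(A,R)$, the reduction factor after $k$ steps is therefore at most $2((\kappa-1)/(\kappa+1))^{\lfloor k/2\rfloor}$ [12, Section 3.1]. This is at most $2\mathrm e^{-(k-1)/\kappa}$. □

No choice of the scalar $\gamma$ gives a uniform condition number in the method of [9]. Its coefficient matrix has the eigenvalues $\theta=(1+\lambda^2)/(\lambda+\gamma)^2$, where $\lambda$ runs over the eigenvalues of $A_{\mathrm I}^{-1}A_{\mathrm R}$. Its bound for $s$ right-hand sides involves $\theta_n/\theta_s$, with the $\theta_j$ in increasing order. Take $\lambda_j=\cot\varphi_j$ with $\varphi_j=(j-\frac12)\pi/n$, and write $\gamma=-\cot\psi$. The eigenvalues are then $\sin^2\psi/\sin^2(\psi-\varphi_j)$. Hence $\theta_n/\theta_s\geqslant2n^2/\pi^2$ for every admissible $\gamma$ and every $s\leqslant n/2$.

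We now describe the factorization that we use. Let the unknowns be divided into $h$ consecutive groups, called *levels*.

**Definition 2.1.** A factorization $A=LL^{\mathrm T}$ is *normalized* if $L$ is block lower triangular with respect to the levels and

$$L_{ll}=Z_l\,\mathrm e^{\mathrm i\Phi_l/2}\qquad(l=1,\dots,h),$$

where $Z_l$ is real and nonsingular and $\Phi_l$ is diagonal with entries in $(0,\pi)$. We put

$$\sigma_l=\|\sin\Phi_l\|,\qquad\sigma=\sigma_1+\dots+\sigma_h\leqslant h.$$

For a complex symmetric matrix with a nonsingular leading block $A_{11}$, the Schur complement $S$ satisfies

$$S=J^*AJ,\qquad\operatorname{Im}S=J^*A_{\mathrm I}J,\qquad J=\begin{pmatrix}-A_{11}^{-1}A_{12}\\I\end{pmatrix}.\tag{2.1}$$

**Proposition 2.2.** *A normalized factorization exists if every block pivot has positive definite imaginary part. This is always the case when $A_{\mathrm I}$ is positive definite.*

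P r o o f. Let $D$ be a block pivot with positive definite imaginary part. Simultaneous diagonalization of $\operatorname{Re}D$ and $\operatorname{Im}D$ gives $D=Z_0(\Lambda+\mathrm iI)Z_0^{\mathrm T}$, with $Z_0$ real and $\Lambda$ real diagonal. Absorbing the moduli of $\Lambda+\mathrm iI$ into $Z_0$ gives

$$D=Z\mathrm e^{\mathrm i\Phi}Z^{\mathrm T}.\tag{2.2}$$

In particular $D$ is nonsingular, and $Z\mathrm e^{\mathrm i\Phi/2}$ can serve as the diagonal block of $L$. The last assertion follows from (2.1) by induction. □

For a sparse matrix we fix a supernodal elimination tree [14] and take as levels the sets of supernodes of equal depth, deepest first. The block pivots are then block diagonal, and (2.2) is applied to each supernode separately. By the *Cholesky pattern* we mean the pattern of the real supernodal factor for this tree. Balanced nested dissection [10] has $h=O(\log n)$.

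We record one more property. The matrix $T=L^{-\mathrm T}$ is block upper triangular, and $AT=L$ and $T^*AT=\bar L^{-1}L$. Hence its $l$th block column $T_l$ vanishes on the levels after $l$, the product $AT_l$ vanishes on the levels before $l$, and

$$T_l^*AT_l=\mathrm e^{\mathrm i\Phi_l}.\tag{2.3}$$

## 3. Real-valued preconditioner based on the complex factor

Given a normalized factorization, define the real matrices

$$R=\operatorname{Re}L+\operatorname{Im}L,\qquad Q=\operatorname{Re}L-\operatorname{Im}L.$$

The diagonal blocks $Z_l(\cos(\Phi_l/2)+\sin(\Phi_l/2))$ of $R$ are nonsingular, so $P=RR^{\mathrm T}$ is positive definite. Algorithm 1 computes a factor of $P$ with the Cholesky pattern.

**Algorithm 1.** Real preconditioner (naive version).

1. **for** each supernode, in elimination order, **do**
2. Write its pivot as $D=Z\mathrm e^{\mathrm i\Phi}Z^{\mathrm T}$.
3. Multiply its current block column by $Z^{-\mathrm T}\mathrm e^{-\mathrm i\Phi/2}$ to obtain the block column $\ell$ of $L$.
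4. Subtract $\ell\ell^{\mathrm T}$ from the remaining matrix.
5. Store $\operatorname{Re}\ell+\operatorname{Im}\ell$ and discard $\ell$.
6. **end for**
7. Multiply each stored block column by a real orthogonal matrix that makes its diagonal block lower triangular.

Line 7 does not change $P$, and we omit it in the analysis. The next proposition says that the discarded half of $L$ is dominated by the stored half.

**Proposition 3.1.** *Let $A_{\mathrm I}\succeq0$ and let $A=LL^{\mathrm T}$ be normalized. Then $W=R^{-1}Q$ is real and block lower triangular, with $W_{ll}=\tan(\frac\pi4I-\frac12\Phi_l)$ and $\|W\|\leqslant1$. Moreover,*

$$\widehat A=\frac{\mathrm i}2(I-\mathrm iW)(I-\mathrm iW)^{\mathrm T},\qquad R^{-1}A_{\mathrm I}R^{-\mathrm T}=\frac12(I-WW^{\mathrm T}).\tag{3.1}$$

P r o o f. We have

$$L=\frac{1+\mathrm i}2(R-\mathrm iQ)=\frac{1+\mathrm i}2R(I-\mathrm iW).\tag{3.2}$$

This gives the first identity in (3.1), and the second is its imaginary part. Since $A_{\mathrm I}\succeq0$, we get $\|W\|\leqslant1$. The diagonal entries of $W$ are $(\cos\frac\varphi2-\sin\frac\varphi2)/(\cos\frac\varphi2+\sin\frac\varphi2)=\tan(\frac\pi4-\frac\varphi2)$, where $\varphi$ runs over the diagonal entries of the $\Phi_l$. □

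## 4. Convergence of the preconditioned method

By (3.1), we must estimate the resolvent of a contraction at a point of the unit circle. Estimating the two factors in (3.1) separately would give a bound quadratic in $h$. A second identity reduces it to a linear one. The use of the matrix $\Gamma$ below follows [8, Proposition 2.1].

**Lemma 4.1.** *Let $W$ be real and block lower triangular, with $\|W\|\leqslant1$ and $W_{ll}=\tan(\frac\pi4I-\frac12\Phi_l)$. Let $\Phi_l$, $\sigma_l$ and $\sigma$ be as in Definition 2.1, and put $N=(I-\mathrm iW)^{-1}$. Then*

$$\|N_{kl}\|\leqslant\sqrt{\sigma_k\sigma_l}\quad(k>l),\qquad\|N^{\mathrm T}N\|\leqslant1+\sqrt2\,\sigma.$$

P r o o f. The matrix $N$ exists because $W$ has real eigenvalues. Put $C=I-W^{\mathrm T}W\succeq0$. Then

$$\Gamma:=N+N^*-I=N^*CN,\qquad N+N^{\mathrm T}-I=N^{\mathrm T}(2I-C)N.\tag{4.1}$$

To check these identities, multiply them by $I-\mathrm iW$ on the right, and by $I+\mathrm iW^{\mathrm T}$ and $I-\mathrm iW^{\mathrm T}$, respectively, on the left.

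The first identity shows that $\Gamma\succeq0$. Its diagonal blocks are

$$\Gamma_{ll}=(I-W_{ll}^2)(I+W_{ll}^2)^{-1}=\sin\Phi_l.$$

Since $N$ is block lower triangular, $N_{kl}=\Gamma_{kl}$ for $k>l$. Positive semi-definiteness of $\Gamma$ gives the first assertion.

Let $\Theta=2N-I$. Its diagonal blocks $(I+\mathrm iW_{ll})(I-\mathrm iW_{ll})^{-1}$ are unitary, and its blocks below the diagonal are $2N_{kl}$. Therefore

$$\|\Theta\|\leqslant1+2\Bigl(\sum_{k>l}\sigma_k\sigma_l\Bigr)^{1/2}\leqslant1+\sqrt2\,\sigma.$$

The second identity in (4.1) reads

$$2N^{\mathrm T}N=\tfrac12(\Theta+\Theta^{\mathrm T})+N^{\mathrm T}CN.$$

As $C^{1/2}$ is real and symmetric,

$$\|N^{\mathrm T}CN\|\leqslant\|C^{1/2}N\|^2=\|\Gamma\|=\tfrac12\|\Theta+\Theta^*\|\leqslant\|\Theta\|.$$

Hence $\|N^{\mathrm T}N\|\leqslant\|\Theta\|$. □

**Theorem 4.1.** *Let $A$ be complex symmetric with $A_{\mathrm I}\succeq0$, and let $A=LL^{\mathrm T}$ be a normalized factorization with $h$ levels. Such a factorization always exists if $A_{\mathrm I}$ is positive definite. For $R=\operatorname{Re}L+\operatorname{Im}L$ we have*

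$$\|\widehat A\|\leqslant\frac32,\qquad\|\widehat A^{-1}\|\leqslant2(1+\sqrt2\,\sigma),\qquad\kappa(A,R)\leqslant3+3\sqrt2\,\sigma\leqslant3+3\sqrt2\,h.$$

P r o o f. By (3.1), $2\widehat A=W+W^{\mathrm T}+\mathrm i(I-WW^{\mathrm T})$, which has norm at most 3. Also $\widehat A^{-1}=-2\mathrm iN^{\mathrm T}N$, and Lemma 4.1 applies. □

The quantity $\sigma$ is known once the pivots have been computed, and it can be much smaller than $h$.

**Corollary 4.1.** *Let $A=zM-K$, with $M$ positive definite and $\operatorname{Im}z>0$. Suppose that there are $\mu_*>0$ and $\vartheta>1$ such that, for each $l$,*

$$x^*Kx\geqslant\mu_*\vartheta^{h-l}x^*Mx\quad\text{for all }x\text{ supported on the levels }1,\dots,l.$$

*Then*

$$\sigma\leqslant\max\Bigl\{0,\log_\vartheta\frac{2|z|}{\mu_*}\Bigr\}+1+\frac{\vartheta}{\vartheta-1}.$$

P r o o f. Let $x$ be a column of $T_l$ and put $\mu=x^*Kx/x^*Mx$. By (2.3), the corresponding angle $\varphi$ is the argument of $z-\mu$. So $\sin\varphi=\operatorname{Im}z/|z-\mu|\leqslant\min\{1,2|z|/\mu\}$, and

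$$\sigma\leqslant\sum_{j\geqslant0}\min\{1,\,2|z|\vartheta^{-j}/\mu_*\}.$$

We bound the terms equal to 1 by their number and sum the remaining geometric series. □

For a conforming discretization of the Dirichlet Laplacian, the hypothesis is Friedrichs' inequality on geometrically shrinking subdomains. The bound on the condition number is then independent of the mesh size and of the damping, and logarithmic in the frequency.

One real factor also serves all the quadrature points of a contour integral eigensolver.

**Corollary 4.2.** *Let $M$ be positive definite, $\xi\in\mathbb R$ and $\varrho>0$. Let $R$ and $\sigma$ be computed from $A=(\xi+\mathrm i\varrho)M-K$. For every nonreal $z$ with $|z-\xi|=\varrho$,*

$$\kappa(zM-K,R)\leqslant20(1+\sqrt2\,\sigma)\,\frac{\varrho}{|\operatorname{Im}z|}.$$

P r o o f. We use two identities, valid for nonsingular $A$ and $A+\Delta$:

$$(A+\Delta)^{-1}=A^{-1}-A^{-1}\Delta A^{-1}+A^{-1}\Delta(A+\Delta)^{-1}\Delta A^{-1},\tag{4.2}$$

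$$A^{-1}A_{\mathrm I}A^{-*}=\frac1{2\mathrm i}(A^{-*}-A^{-1}).\tag{4.3}$$

By conjugation we may assume $\operatorname{Im}z>0$. Then $zM-K=A+\Delta$, where $\Delta=\zeta A_{\mathrm I}$ and $|\zeta|\leqslant\sqrt2$. Theorem 4.1 and (3.1) give $\|R^{-1}(A+\Delta)R^{-\mathrm T}\|\leqslant(3+\sqrt2)/2$.

By (4.3), $\|R^{\mathrm T}A^{-1}A_{\mathrm I}^{1/2}\|^2\leqslant\|\widehat A^{-1}\|$. Moreover, $\|A_{\mathrm I}^{1/2}(A+\Delta)^{-1}A_{\mathrm I}^{1/2}\|\leqslant d$, where $d=\varrho/\operatorname{Im}z\geqslant1$. Thus (4.2) gives

$$\|R^{\mathrm T}(A+\Delta)^{-1}R\|\leqslant(1+\sqrt2+2d)\,\|\widehat A^{-1}\|.$$

The assertion follows from Theorem 4.1, since $(3+\sqrt2)^2<20$. □

## 5. Efficient algorithmic implementation

Algorithm 1 halves the storage of the factor, but it still performs a complex elimination. In nested dissection most of this work is spent on the few largest separators. On these we replace the imaginary part by a random matrix of low rank, so that their elimination is real up to a small correction.

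We first show that any good preconditioner for the top of the tree can be joined to the columns already computed. Write

$$A=L_1L_1^{\mathrm T}+\begin{pmatrix}0&0\\0&S\end{pmatrix},$$

where $L_1$ consists of the first few levels of columns of a normalized factor. Let $\sigma'$ be the sum of their $\sigma_l$, and put $R_1=\operatorname{Re}L_1+\operatorname{Im}L_1$ and $Q_1=\operatorname{Re}L_1-\operatorname{Im}L_1$.

**Lemma 5.1.** *Let $A_{\mathrm I}\succeq0$. Let $R_2$ be real and nonsingular, and suppose that $\widehat S=R_2^{-1}SR_2^{-\mathrm T}$ satisfies $\|\widehat S\|\leqslant\frac12$ and $\|\widehat S^{-1}\|\leqslant\beta$. Then*

$$R=\Bigl[\,R_1,\ \begin{pmatrix}0\\R_2\end{pmatrix}\Bigr]\tag{5.1}$$

*satisfies $\kappa(A,R)\leqslant9\beta(1+\sigma')$.*

P r o o f. We have $2\operatorname{Im}S\preceq R_2R_2^{\mathrm T}$, and therefore

$$0\preceq2A_{\mathrm I}=R_1R_1^{\mathrm T}-Q_1Q_1^{\mathrm T}+\operatorname{diag}(0,2\operatorname{Im}S)\preceq RR^{\mathrm T}-Q_1Q_1^{\mathrm T}.$$

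So $W=R^{-1}[Q_1,0]$ is a contraction. Regard the unknowns of $S$ as one last level. The last diagonal block of $W$ is zero, which corresponds to $\Phi=\frac\pi2I$. Hence Lemma 4.1 applies with $\sigma=\sigma'+1$. It also shows that the last block row $N_2$ of $N$ satisfies $\|N_2\|^2\leqslant1+\sigma'$.

Since the last block column of $W$ is zero,

$$\widehat A=(I-\mathrm iW)\operatorname{diag}\bigl(\tfrac{\mathrm i}2I,\widehat S\bigr)(I-\mathrm iW)^{\mathrm T},\qquad\widehat A^{-1}=-2\mathrm iN^{\mathrm T}N+N_2^{\mathrm T}(\widehat S^{-1}+2\mathrm iI)N_2.$$

Thus $\|\widehat A\|\leqslant2$ and $\|\widehat A^{-1}\|\leqslant(7+\beta)(1+\sigma')$. Finally, $\beta\geqslant2$. □

Now let $S=S_{\mathrm R}+\mathrm iS_{\mathrm I}$ have order $n_2$, where

$$S_{\mathrm I}=F_1F_1^{\mathrm T}+\dots+F_mF_m^{\mathrm T}$$

is positive definite and the $F_\alpha$ are real. Divide the unknowns into $p$ consecutive *panels* of order at most $b$, with $8b\leqslant n_2$. Draw $\gamma$ uniformly from $[0,1]$. Independently, draw standard Gaussian matrices $\Omega_1,\dots,\Omega_m$ with $8b$ columns each. Define

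$$V=\frac1{3\sqrt{n_2}}\,[F_1\Omega_1,\dots,F_m\Omega_m],\qquad S'=S_{\mathrm R}+\gamma S_{\mathrm I}+\mathrm iVV^{\mathrm T}.\tag{5.2}$$

We need the following bounds [7, Theorem II.13]. Let $G$ be a $k\times d$ standard Gaussian matrix with $k\geqslant d$, and let $u\geqslant0$. Its largest singular value exceeds $\sqrt k+\sqrt d+u$ with probability at most $\mathrm e^{-u^2/2}$. Its smallest singular value is below $\sqrt k-\sqrt d-u$ with probability at most $\mathrm e^{-u^2/2}$.

**Lemma 5.2.** *Let $0<\delta<1$ and $\mu=1296\,mp^6/\delta^2$. With probability at least $1-\delta-m\mathrm e^{-n_2/2}-p\mathrm e^{-b/4}$, the matrix $S'$ has a normalized factorization $L'L'^{\mathrm T}$ with the panels as levels, and*

$$R_2=\sqrt{6\mu}\,(\operatorname{Re}L'+\operatorname{Im}L')$$

*satisfies the hypotheses of Lemma 5.1 with $\beta=10^3p^2\mu^2$.*

P r o o f. A congruence with the inverse of the lower triangular Cholesky factor of $S_{\mathrm I}$ preserves (5.2), normalized factorizations and the norms in question. We may therefore assume that $S_{\mathrm I}=I$.

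*Step 1: three events.* Each $F_\alpha$ has rank at most $n_2$. Its singular value decomposition and the upper Gaussian bound give $F_\alpha\Omega_\alpha\Omega_\alpha^{\mathrm T}F_\alpha^{\mathrm T}\preceq9n_2F_\alpha F_\alpha^{\mathrm T}$, except with probability $\mathrm e^{-n_2/2}$. Hence, except with probability $m\mathrm e^{-n_2/2}$,

$$\|V\|\leqslant1.\tag{5.3}$$

Put $\tau=\delta/(2p^2)$. For $j=1,\dots,p$, consider the principal submatrix of $S_{\mathrm R}+\gamma I$ on the first $j$ panels. Each of its eigenvalues lies in $(-\tau,\tau)$ with probability at most $2\tau$. The expected total number of such eigenvalues, over all $j$, is at most $2\tau pn_2\leqslant\delta b$. So, except with probability $\delta$, each submatrix has at most $b$ of them.

Let $H_j$ be the submatrix of $S_{\mathrm R}+\gamma I$ with rows in the panels before $j$ and columns in the panels up to $j$. It consists of one of the principal submatrices above and at most $b$ further columns; $H_1$ has no rows. Let $\mathcal E_j$ be spanned by the eigenvectors of $H_j^{\mathrm T}H_j$ with eigenvalues below $\tau^2$. Then $\dim\mathcal E_j\leqslant2b$. We extend its vectors by zeros to length $n_2$. The space $\mathcal E_j$ has a real basis and is independent of the $\Omega_\alpha$.

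The matrix $G=\sum_\alpha F_\alpha\Omega_\alpha$ is standard Gaussian, because $\sum_\alpha F_\alpha F_\alpha^{\mathrm T}=I$. Condition on $\gamma$ and apply the lower Gaussian bound with $k=8b$, $d\leqslant2b$ and $u=\sqrt{b/2}$. Except with probability $p\mathrm e^{-b/4}$, we get $\|G^{\mathrm T}x\|^2\geqslant\frac b2\|x\|^2$ on every $\mathcal E_j$. The Cauchy–Schwarz inequality gives $\|G^{\mathrm T}x\|^2\leqslant9n_2m\|V^{\mathrm T}x\|^2$. As $n_2\leqslant pb$,

$$\|x\|^2\leqslant18mp\,\|V^{\mathrm T}x\|^2\qquad(x\in\mathcal E_j).\tag{5.4}$$

From now on we assume that none of the exceptions occurs.

*Step 2: the sketch controls the vectors that matter.* Let $x$ be supported on the panels up to $j$, and let $S'x$ vanish on the panels before $j$. Then $H_jx$ is a subvector of $-\mathrm iVV^{\mathrm T}x$, so $\|H_jx\|\leqslant\|V^{\mathrm T}x\|$ by (5.3). Write $x=x_0+x_1$ with $x_0\in\mathcal E_j$ and $x_1\perp\mathcal E_j$. By the definition of $\mathcal E_j$, (5.3) and (5.4),

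$$\|x_1\|\leqslant\tau^{-1}\|V^{\mathrm T}x\|,\qquad\|x_0\|\leqslant\sqrt{18mp}\,\bigl(\|V^{\mathrm T}x\|+\|x_1\|\bigr).$$

Consequently,

$$\|x\|\leqslant\omega\|V^{\mathrm T}x\|,\qquad\omega=3\sqrt{18mp}/\tau.\tag{5.5}$$

By (2.1), (5.5) and induction on $j$, every block pivot of $S'$ has positive definite imaginary part. So $L'$ exists by Proposition 2.2.

Let $T_j$ be the $j$th block column of $L'^{-\mathrm T}$. The imaginary part of (2.3) gives $\|V^{\mathrm T}T_j\|\leqslant1$, and (5.5) applies to every vector in the range of $T_j$. Hence $\|T_j\|\leqslant\omega$ and $\|L'^{-1}\|^2\leqslant p\omega^2$. Put $R'=\operatorname{Re}L'+\operatorname{Im}L'$. By (3.2), $\|R'^{-1}L'\|\leqslant\sqrt2$, and so

$$\|R'^{-1}\|^2\leqslant2p\omega^2=\mu.$$

*Step 3: return to $S$.* The difference $\Delta=S-S'=-\gamma I+\mathrm i(I-VV^{\mathrm T})$ has norm at most 2, and $\|S^{-1}\|\leqslant1$. Theorem 4.1 for $S'$ gives

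$$\|R'^{-1}S'R'^{-\mathrm T}\|\leqslant\tfrac32,\qquad\|R'^{\mathrm T}S'^{-1}R'\|\leqslant5p,\qquad\|R'^{\mathrm T}S'^{-1}\|\leqslant5p\sqrt\mu.$$

Therefore $\|R'^{-1}SR'^{-\mathrm T}\|\leqslant\frac32+2\mu\leqslant3\mu$. By (4.2),

$$\|R'^{\mathrm T}S^{-1}R'\|\leqslant5p+(2+4)\,25p^2\mu\leqslant151p^2\mu.$$

Scaling $R'$ by $\sqrt{6\mu}$ completes the proof. □

The factor $L'$ can be obtained almost entirely in real arithmetic. Consider the real bordered matrix and the result of eliminating its panels before $j$:

$$\begin{pmatrix}S_{\mathrm R}+\gamma S_{\mathrm I}&V\\V^{\mathrm T}&0\end{pmatrix}\longrightarrow\begin{pmatrix}H^{(j)}&V^{(j)}\\V^{(j)\mathrm T}&\Sigma^{(j)}\end{pmatrix}.\tag{5.6}$$

With probability one, no scalar pivot vanishes, because $S_{\mathrm I}$ is positive definite. If the zero corner is replaced by $\mathrm iI$, the Schur complement of that corner is $S'$. Since Schur complements can be taken in either order, the $j$th active submatrix of $S'$ is

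$$H^{(j)}-V^{(j)}\bigl(\Sigma^{(j)}+\mathrm iI\bigr)^{-1}V^{(j)\mathrm T}.\tag{5.7}$$

Only its first block column has to be formed.

We now specify the problems for which operations are counted.

**Assumption 5.1.** There are constants $a\in(\frac13,1)$ and $c\geqslant1$ with the following properties.

1. $A$ is given as a sum of complex symmetric element matrices with positive semi-definite imaginary parts, and $A_{\mathrm I}$ is positive definite. An element involves at most $c$ unknowns, and an unknown belongs to at most $c$ elements.
2. The supernodes are nonempty and form a tree in which each node has at most two children. The unknowns of each element lie on one path from the root. The *front* of a node consists of its own unknowns and those unknowns of its ancestors that share an element with its subtree.
3. The root has $w$ unknowns, and a front at depth $j$ has at most $cw2^{-aj}$ unknowns.

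Coordinate bisection of a regular mesh on a square or a cube satisfies the last two conditions with $a=\frac12$ or $a=\frac23$, respectively. The assumption implies $h=O(\log w)$ and $n=O(w^{1/a})$.

Let $\mathcal F$ be the operation count of a real Cholesky factorization with these fronts, so that $\mathcal F\geqslant w^3/3$. We count real operations in conventional matrix arithmetic. A dense symmetric eigendecomposition of order $k$ is charged $O(k^3)$, and a random number is charged $O(1)$.

**Algorithm 2.** Real preconditioner (efficient version), with integer parameters $t\geqslant1$ and $q\geqslant8$.

1. Apply Algorithm 1 to the subtrees rooted at depth $t$. This gives $R_1$ and the Schur complement $S$.
2. For each such subtree, let $F_\alpha F_\alpha^{\mathrm T}$ be the imaginary part of its update matrix, assembled from the elements that meet the subtree.
3. Group the other elements by their deepest node. For each group, let $F_\alpha$ collect factors of the imaginary parts of its elements.
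4. Split each node of depth less than $t$ into as few panels of order at most $b=\lfloor w/q\rfloor$ as possible. Draw $\gamma$ and $V$ as in (5.2).
5. Carry out the real elimination (5.6). Before eliminating a panel, form its block column of (5.7), normalize it, and store the corresponding block column of $R_2$.
6. Return (5.1), with the diagonal blocks made triangular.

**Theorem 5.1.** *Let $\eta,\delta\in(0,1)$. There are $t,q,w_0,C_0$, depending only on $a,c,\eta,\delta$, such that the following holds for every matrix that satisfies Assumption 5.1 with $w\geqslant w_0$. Algorithm 2 uses at most $(1+\eta)\mathcal F$ operations. With probability at least $1-\delta$, it returns a real triangular matrix $R$ with the Cholesky pattern such that*

$$\kappa(A,R)\leqslant C_0(1+\sigma)\leqslant C_0(1+h).$$

*If $a>\frac12$, one may instead keep $L_1$ in place of $R_1$ in (5.1). The resulting factor needs at most $1+\eta$ times the storage of the real Cholesky factor, and its condition number bound is $C_0$.*

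P r o o f. *Pattern.* The update matrices in line 2 have positive semi-definite imaginary parts by (2.1). Thus $S_{\mathrm I}=\sum_\alpha F_\alpha F_\alpha^{\mathrm T}$, with $m<2^{t+1}$ terms. The nonzero rows of each $F_\alpha$ lie in one front of depth less than $t$. Therefore $VV^{\mathrm T}$ creates no additional fill, and $R$ has the Cholesky pattern.

*Cost.* Since $a>\frac13$, lines 1 and 2 require

$$O\Bigl(n+\sum_{j\geqslant t}2^j(cw2^{-aj})^3\Bigr)=O\bigl(2^{-(3a-1)t}w^3\bigr)+o(w^3)$$

operations. Fix $t$ so that this is at most $\eta w^3/9$ for large $w$.

In the rest of the count, constants may depend on $t$ but not on $q$. We have $w\leqslant n_2\leqslant c2^tw$, $8b\leqslant n_2$ and $p=O(q)$. The matrix $V$ has $8mb=O(b)$ columns, and forming it costs $O(w^2b)$.

In (5.6), the elimination of $S_{\mathrm R}+\gamma S_{\mathrm I}$ costs at most $\mathcal F+O(w^2)$, and the border costs $O(w^2b)$. Forming, normalizing and triangularizing one block column of (5.7) costs $O(wb^2)$. Over all panels this is $O(w^3/q)$.

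Lines 3 to 6 therefore cost $\mathcal F+O(w^3/q)+O(w^2)$. Fix $q$, and then $w_0$, so that the excess over $\mathcal F$ is at most $2\eta w^3/9$. The total is at most $(1+\eta)\mathcal F$.

*Condition number.* The numbers $m$ and $p$ are now bounded, while $b$ and $n_2$ grow with $w$. Apply Lemma 5.2 with $\delta/2$ in place of $\delta$, and increase $w_0$ so that its failure probability is at most $\delta$. Lemma 5.1 gives the bound with $C_0=9\beta$, where $\beta$ is evaluated at the upper bounds for $m$ and $p$.

If $L_1$ is kept, the transformed matrix is $\operatorname{diag}(I,\widehat S)$, whose condition number is at most $\beta$. For $a>\frac12$, the additional storage is

$$O\Bigl(\sum_{j\geqslant t}2^j(cw2^{-aj})^2\Bigr)=O\bigl(2^{-(2a-1)t}w^2\bigr).$$

The real factor has at least $w^2/2$ entries, so it suffices to choose $t$ large enough at the outset. □

Each MINRES step requires a product with $A$ and one forward and one backward substitution with $R$ on two real vectors. For a fixed tolerance and a fixed number of right-hand sides, the whole iteration therefore costs $o(\mathcal F)$.

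## 6. Optimality of the convergence bound

Finally, we show that no other real positive definite preconditioner with the Cholesky pattern improves the worst-case order in Theorem 4.1.

Let $k\in\{1,2\}$ and $h\geqslant2$. Consider the complete $k$-ary tree with vertices at depths $0,\dots,h-1$. Let $A_{\mathrm R}$ be $k^{-1/2}$ times its adjacency matrix. Let $E$ be the diagonal projector onto the root and the leaves, and put

$$A=A_{\mathrm R}+\mathrm i\,(E+h^{-1}I).\tag{6.1}$$

Elimination from the leaves to the root has $h$ levels and produces no fill. For $k=1$ the matrix is tridiagonal. For $k=2$ the ordering is a nested dissection ordering, with $h=\log_2(n+1)$.

**Theorem 6.1.** *Let $A$ be given by (6.1). Let $P=RR^{\mathrm T}$ be any real positive definite matrix whose off-diagonal entries vanish outside the edges of the tree. Then $\kappa(A,R)\geqslant(h-1)/9$.*

P r o o f. Put $\alpha=\|\widehat A\|$ and $\beta=\|\widehat A^{-1}\|$. By (4.3), $A^{-1}A_{\mathrm I}A^{-*}\preceq\beta P^{-1}$. Taking inverses gives

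$$P\preceq\beta A^*A_{\mathrm I}^{-1}A.\tag{6.2}$$

Let $u_d$ be the indicator vector of depth $d$, scaled to unit length, and put $u_{-1}=u_h=0$. Then $A_{\mathrm R}u_d=u_{d-1}+u_{d+1}$. The vector $v=\sum_{d=0}^{h-1}\mathrm i^du_d$ satisfies

$$Av=2\mathrm iu_0+\mathrm ih^{-1}v,\qquad\|v\|^2=h.$$

Hence $\|A_{\mathrm I}^{-1/2}Av\|\leqslant3$, and (6.2) gives $v^*Pv\leqslant9\beta$.

Since $P$ is real and symmetric, the terms of $v^*Pv$ that involve adjacent depths cancel. Thus $v^*Pv=\sum_d\pi_d$, where $\pi_d=u_d^{\mathrm T}Pu_d$. On the other hand, for $0\leqslant d\leqslant h-2$,

$$1=u_d^{\mathrm T}Au_{d+1}\leqslant\alpha\sqrt{\pi_d\pi_{d+1}}\leqslant\tfrac\alpha2(\pi_d+\pi_{d+1}).$$

Summing over $d$ yields $h-1\leqslant\alpha\,v^*Pv\leqslant9\alpha\beta$. □

## 7. Conclusions

We have shown that every complex symmetric matrix with positive definite imaginary part has a real positive definite preconditioner with the Cholesky pattern and condition number $O(h)$, and that this order is optimal in the worst case. With balanced nested dissection, the spectrum-independent convergence of Axelsson and Kucherov thus extends to indefinite real parts, at the price of a logarithm. Under Assumption 5.1, a preconditioner of this kind can be computed at a cost asymptotically arbitrarily close to that of one real Cholesky factorization.

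The results have limits. Theorem 4.1 has small constants, but by itself it saves storage and not factorization time. Theorem 5.1 saves both, but its constant $C_0$ is far too large to predict practical performance. For very many right-hand sides, a stored complex factor remains cheaper per solve. We have not analyzed rounding errors or carried out numerical experiments. It also remains open whether the logarithm is necessary on regular meshes, which Theorem 6.1 does not cover.

## References

[1] *O. Axelsson, A. Kucherov*: Real valued iterative methods for solving complex symmetric linear systems. Numer. Linear Algebra Appl. *7* (2000), 197–218.

[2] *O. Axelsson, M. Neytcheva, B. Ahmad*: A comparison of iterative methods to solve complex valued linear algebraic systems. Numer. Algorithms *66* (2014), 811–841.

[3] *Z.-Z. Bai, M. Benzi, F. Chen*: On preconditioned MHSS iteration methods for complex symmetric linear systems. Numer. Algorithms *56* (2011), 297–317.

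[4] *M. Benzi, D. Bertaccini*: Block preconditioning of real-valued iterative algorithms for complex linear systems. IMA J. Numer. Anal. *28* (2008), 598–618.

[5] *T. Chen, C. Huber, E. Lin, H. Zaid*: Preconditioning without a preconditioner using randomized block Krylov subspace methods. arXiv:2501.18717 (2025).

[6] *M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, A. Sidford*: Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. Proc. FOCS 2018; arXiv:1811.10722.

[7] *K. R. Davidson, S. J. Szarek*: Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, Vol. I. North-Holland, Amsterdam, 2001, pp. 317–366.

[8] *E. B. Davies, B. Simon*: Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle. J. Approx. Theory *141* (2006), 189–213.

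[9] *Y. Futamura, T. Yano, A. Imakura, T. Sakurai*: A real-valued block conjugate gradient type method for solving complex symmetric linear systems with multiple right-hand sides. Appl. Math. *62* (2017), DOI 10.21136/AM.2017.0023-17.

[10] *A. George*: Nested dissection of a regular finite element mesh. SIAM J. Numer. Anal. *10* (1973), 345–363.

[11] *P. E. Gill, W. Murray, D. B. Ponceleón, M. A. Saunders*: Preconditioners for indefinite systems arising in optimization. SIAM J. Matrix Anal. Appl. *13* (1992), 292–311.

[12] *A. Greenbaum*: Iterative Methods for Solving Linear Systems. SIAM, Philadelphia, 1997.

[13] *N. Halko, P. G. Martinsson, J. A. Tropp*: Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. SIAM Rev. *53* (2011), 217–288.

[14] *J. W. H. Liu*: The multifrontal method for sparse matrix solution: theory and practice. SIAM Rev. *34* (1992), 82–109.

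[15] *M. Makhdomi, D. K. Salkuyeh*: A variant of the block preconditioner for indefinite complex symmetric linear systems. arXiv:2608.29985 (2026).

[16] *C. C. Paige, M. A. Saunders*: Solution of sparse indefinite systems of linear equations. SIAM J. Numer. Anal. *12* (1975), 617–629.

[17] *E. Vecharynski, A. V. Knyazev*: Absolute value preconditioning for symmetric indefinite linear systems. SIAM J. Sci. Comput. *35* (2013), A696–A718.

[18] *F. Wegner*: Bounds on the density of states in disordered systems. Z. Phys. B *44* (1981), 9–15.
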